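# Sharp limits on estimating a constant treatment effect in studies having an additional, unrecorded factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment $A$ is completely randomized in a finite population. A second factor $B$ is assigned independently of $A$ and is never recorded. The variance of the difference in means then grows without bound in the effect of $B$. We determine how much of this inflation is unavoidable when $A$ has the same effect on every unit at every level of $B$. Accuracy is measured by large-sample minimax tail probabilities, relative to the standard error available if the mean effects of $B$ could be subtracted.

When $B$ has two levels, the inflation factor is exactly $1/\Theta_0=1.6946\ldots$, where $\Theta_0$ is the de Gennes constant. With $L$ levels it lies between $2L/3$ and $2L/3+\sqrt3/2$. If the levels are equally likely for each unit, it is asymptotic to $\sqrt{12}\,L/\log L$ as $L\to\infty$. One estimator attains all these bounds, and its confidence intervals are asymptotically valid uniformly over all populations with a constant effect. Without a constant effect no finite factor is possible: even for a fair two-level factor and bounded variances, the minimax error has order $n^{-1/4}$, where $n$ is the size of the smaller arm.

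## 1 Introduction

Suppose that $N$ units are completely randomized to the two levels of a factor $A$, and that each unit also receives a level of a factor $B$ outside the experimenter's control. In a surgical trial, $A$ might be one step of an operation and $B$ another step left to the hospital. Pashley, Hunter, McKeough, Rubin and Dasgupta (2022) studied this design when the levels of $B$ are missing (their situation I) and when they are recorded (situation II).

For situation I they analyzed the difference in means, which they regard as, in a naive sense, the best available estimator. Their variance formula contains a term proportional to the squared effect of $B$. Failing to record $B$ can therefore be arbitrarily costly for this estimator, even when it is unbiased.

The toy example in Table 1 suggests that much of this cost is avoidable. The difference in means is 28. But the outcomes fall into two evident groups, and the difference within each group is 3.

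**Table 1.** Observed outcomes of eight units, with $B$ unrecorded.

| Level of $A$ | Outcomes |
|---|---|
| $-1_A$ | $-1,\ 1,\ 99,\ 101$ |
| $+1_A$ | $3,\ 102,\ 103,\ 104$ |

A large hidden effect reveals itself, and a small one does little harm. The hardest case lies in between, and its difficulty also depends on the unknown shape of the outcome distribution.

It has long been known that a two-sample shift can be estimated at the Fisher information bound without knowing the density (Stein, 1956; Beran, 1974). Athey et al. (2023) developed this theory for randomized experiments. These results concern independent sampling from a fixed density. Ghosh et al. (2021) gave a randomization theory for a rank estimator of a constant effect, under regularity conditions on the sequence of populations. Gupta, Lee and Price (2023) obtained finite-sample bounds for a center of symmetry in terms of smoothed Fisher information. Their smoothing radius is tied to the overall standard deviation, which here grows with the effect of $B$. None of these results gives a bound uniform in that effect.

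The principle of finding a minimax constant by minimizing Fisher information is due to Huber (1964). Bickel and Collins (1983) studied such minimization over mixtures, and Barletta and Dytso (2026) bounded the information of discrete Gaussian mixtures. Our components have arbitrary shapes. For these, the best earlier bound we know follows from Stam's (1959) inequality and corresponds to an inflation factor of $L$. We show that it is not sharp.

We ask four questions:

1. When $A$ has a constant effect, what is the smallest inflation that any estimator can guarantee?
2. How does it depend on the number of levels of $B$ and on their assignment?
3. Can it be attained, with valid confidence intervals, without knowing either?
4. What happens when the effect of $A$ varies?

Section 2 gives the notation. Section 3 answers the first three questions and Section 4 the last. The proofs are in the supplementary material.

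## 2 Notation

### 2.1 Potential outcomes and estimands

Factor $B$ has levels $1,\dots,L$. Several hidden factors can be treated as one, so that $J$ binary factors give $L=2^J$. Unit $i$ has fixed potential outcomes $Y_i(z_A,b)$. The main effect $\theta_A$ is the average of $Y_i(+1_A,b)-Y_i(-1_A,b)$ over $i$ and $b$.

Except in Section 4, we assume a *constant effect* of $A$:

$$Y_i(-1_A,b)=y_{ib},\qquad Y_i(+1_A,b)=y_{ib}+\theta_A\qquad\text{for all } i,b. \tag{1}$$

The effects of $B$ may be arbitrarily large and may vary between units. *Strict additivity* means that, in addition, each $y_{ib}-y_{ib'}$ is free of $i$.

### 2.2 Assignment mechanisms and observed outcomes

Factor $A$ is completely randomized with arm sizes $N_+$ and $N_-$. Put

$$n=\min(N_+,N_-),\qquad \nu=(1/N_++1/N_-)^{1/2}.$$

Limits are taken along any sequence of designs with $n\to\infty$.

The levels $B_1,\dots,B_N$ are independent of each other and of the assignment of $A$, with $P(B_i=b)=\pi_{ib}$. The $\pi_{ib}$ may depend on the potential outcomes and may equal zero or one. Mechanisms with dependence between units are thus covered by conditioning on the $B_i$.

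The analyst sees only each unit's level of $A$ and its outcome. Estimators may use auxiliary randomization. A *configuration* consists of the potential outcomes and the $\pi_{ib}$.

Define the within-level variance by

$$S_w^2=\min_{c_1,\dots,c_L}\frac1N\sum_{i=1}^N\sum_{b=1}^L\pi_{ib}(y_{ib}-c_b)^2 .$$

Our benchmark standard error is $\nu S_w$. An analyst who could subtract $c_{B_i}$ from each outcome would obtain a difference in means with variance at most $\nu^2S_w^2N/(N-1)$.

For $L=2$ and $\pi_{ib}=1/2$, let $\widehat\theta_{A,1}$ and $\widehat\theta_{A,2}$ be the situation I and situation II estimators of Pashley et al. (2022). Under (1), their Theorems 1 and 3 give

$$\operatorname{Var}(\widehat\theta_{A,1})\sim\nu^2\left(S_w^2+\theta_B^2/4\right),\qquad \operatorname{Var}(\widehat\theta_{A,2})\sim\nu^2S_w^2, \tag{2}$$

where $\theta_B$ is the main effect of $B$.

Table 2 defines three classes of configurations, each also subject to (1) and $S_w\le1$. With each class $\mathcal M$ we associate a set $\mathcal F(\mathcal M)$ of mixtures

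$$F=\sum_{b=1}^Lp_bG_b,\qquad \sum_{b=1}^Lp_b\operatorname{Var}(G_b)\le1 .$$

**Table 2.** Classes of configurations.

| Class | Configurations | Mixtures |
|---|---|---|
| $\mathcal U_L$ (unknown mechanism) | any $\pi_{ib}$ | any weights $p_b$ |
| $\mathcal B_L$ (balanced) | $\pi_{ib}=1/L$ | $p_b=1/L$ |
| $\mathcal A$ (balanced and additive) | $L=2$, $\pi_{ib}=1/2$, strict additivity | $p_b=1/2$, $G_2$ a translate of $G_1$ |

Let $I(F)=\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. Define

$$\rho(\mathcal M)=\Big\{\inf_{F\in\mathcal F(\mathcal M)}I(F)\Big\}^{-1/2}.$$

## 3 Inference on the main effect of factor $A$ when its effect is constant

The first result identifies $\rho$ as the unavoidable inflation of the standard error. Write $\Phi$ for the standard normal distribution function.

**Theorem 1 (Exact minimax error).** *Fix $L$ and a class $\mathcal M$ from Table 2. For every $t>0$,*

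$$\lim_{n\to\infty}\ \inf_T\ \sup_{\mathcal M}\ P\big(|T-\theta_A|>t\nu\big)=2\Phi\big(-t/\rho(\mathcal M)\big),$$

*where the infimum is over all estimators. The estimator $\widehat\theta$ of Section 3.1 attains this limit for every $t$, $L$ and $\mathcal M$.*

*For $\mathcal U_L$, the limit is unchanged if the class is restricted to $\pi_{ib}$ free of $i$, or instead to strictly additive potential outcomes.*

**Remark 1 (Choice of criterion).** Worst-case mean squared error is infinite for every estimator, already in $\mathcal A$. Take $y_{i1}=0$, $y_{i2}=c$ and $\theta_A=0$. With probability $2^{-N}$ the data coincide with those from $y_{ib}\equiv0$ and $\theta_A=c$, and $c$ is arbitrary. Tail probabilities are unaffected by such rare events.

To evaluate $\rho$ we need the de Gennes constant,

$$\Theta_0=\inf_{c\in\mathbb R}\ \inf_{0\ne u\in H^1(0,\infty)}\frac{\int_0^\infty\{u'(x)^2+(x-c)^2u(x)^2\}\,dx}{\int_0^\infty u(x)^2\,dx}.$$

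It arose in the theory of surface superconductivity (Saint-James and de Gennes, 1963). Its value is $0.590106\ldots$ (Bonnaillie-Noël, 2012).

**Theorem 2 (Inflation factors).**

*(a) With two levels, $\rho(\mathcal U_2)=\rho(\mathcal B_2)=1/\Theta_0=1.6946\ldots$*

*(b) For every $L\ge1$,*

$$\frac{2L}3\le\rho(\mathcal U_L)\le\frac{2L}3+\frac{\sqrt3}2 .$$

*(c) As $L\to\infty$, $\rho(\mathcal B_L)\sim\sqrt{12}\,L/\log L$.*

*(d) In the balanced additive class, $1.91<\rho(\mathcal A)^2\le2$.*

**Remark 2 (Interpretation of the constants).** By (2), the difference in means inflates the variance by $1+\theta_B^2/(4S_w^2)$, which is unbounded. Part (a) replaces this by $\Theta_0^{-2}=2.87\ldots$, and no estimator can guarantee less. In the worst case, recording a two-level factor is worth multiplying the sample size by 2.87. Under strict additivity and fair assignment, it is worth almost exactly a doubling.

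Pashley et al. observed that balanced assignment of $B$ gives the difference in means its largest variance. By (a), balance is also least favorable for the optimal estimator when $L=2$. By (b) and (c), it is not least favorable when $L$ is large.

**Remark 3 (A Cramér–Rao inequality with several centers).** The proof shows that for every $F$ with finite information and every set $C$ of $L$ points,

$$I(F)\int\operatorname{dist}(x,C)^2\,dF(x)\ge\rho(\mathcal U_L)^{-2},$$

and that this constant is optimal. The case $L=1$ is the Cramér–Rao inequality.

Classical inequalities give only $\rho(\mathcal U_L)\le L$. A mixture in $\mathcal F(\mathcal U_L)$ has differential entropy $H\le\log L+\frac12\log(2\pi e)$, and Stam's inequality states that $I(F)\ge2\pi e\cdot e^{-2H}$.

### 3.1 Point estimation and asymptotic confidence intervals

The estimator combines three existing devices: a Kolmogorov–Smirnov estimate of shift (Rao, Schuster and Littell, 1975), a penalized estimate of the score function (Cox, 1985), and a one-step correction using a small held-out sample (Bickel, 1982). We place knots at quantiles, so that no scale has to be chosen. We also confine the correction to the Kolmogorov–Smirnov interval, which removes the need for regularity conditions.

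For large $n$, set

$$k=\lceil\log n\rceil,\qquad \ell=\lceil\sqrt n\rceil,\qquad m=k\ell+1,\qquad \lambda=k/\sqrt n .$$

**Step 1.** Set aside a simple random sample of $m$ control units, called the pilot. For $j=0,\dots,k$, let $\xi_j$ be its $(j\ell+1)$th smallest outcome, and put $\Delta_j=\xi_j-\xi_{j-1}$ for $j\ge1$. Let $\widehat F_+$ and $\widehat F_-$ be the empirical distribution functions of the treated outcomes and the remaining control outcomes.

**Step 2.** If some $\Delta_j=0$, put $\widehat s=0$ and $\psi=0$. Otherwise choose $a_0,\dots,a_k$ to minimize

$$V(a)=\frac1k\sum_{j=1}^k\big\{a_j^2+\sqrt k\,(a_j-a_{j-1})^2\big\}\quad\text{subject to}\quad\frac1k\sum_{j=1}^k\frac{a_j-a_{j-1}}{\Delta_j}=1. \tag{3}$$

This amounts to solving a linear system. Let $\widehat s^{\,2}$ be the minimum. Let $\psi$ be the continuous function that interpolates the points $(\xi_j,a_j)$ linearly and is constant on either side of $[\xi_0,\xi_k]$.

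**Step 3.** With $\|\cdot\|$ the supremum norm, form the interval

$$\mathcal I=\{u:\|\widehat F_+(\cdot+u)-\widehat F_-\|\le2\lambda\}.$$

If it is empty or unbounded, return the difference in means. Otherwise let $\widetilde\theta$ be its midpoint, and let $\widehat\theta$ be the point of its closure nearest to

$$\widetilde\theta+\int\psi(y-\widetilde\theta)\,d\widehat F_+(y)-\int\psi(y)\,d\widehat F_-(y). \tag{4}$$

**Theorem 3 (Uniform coverage and length).**

*(a) For every $t>0$,*

$$\limsup_{n\to\infty}\ \sup\ P\big(|\widehat\theta-\theta_A|>t\nu\widehat s\big)\le2\Phi(-t),$$

*where the supremum is over all configurations satisfying (1), with any number of levels.*

*(b) For each fixed $L$, each class $\mathcal M$ in Table 2 and each $\varepsilon>0$,*

$$\sup_{\mathcal M}P\big(\widehat s>\rho(\mathcal M)+\varepsilon\big)\to0 .$$

**Remark 4 (Confidence intervals).** Let $\Phi(z_{\alpha/2})=1-\alpha/2$. Under (1), the interval $\widehat\theta\pm z_{\alpha/2}\nu\widehat s$ has uniform asymptotic coverage at least $1-\alpha$. No moment, smoothness or Lindeberg condition is needed.

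The procedure is scale equivariant, so (b) bounds the half-length by $(\rho+o_P(1))z_{\alpha/2}\nu S_w$ without knowledge of $S_w$. No uniformly valid interval can guarantee a smaller constant, since its midpoint would contradict Theorem 1.

## 4 Inference on the main effect of factor $A$ when its effect varies

When a two-level factor is assigned by a fair coin, the difference in means is unbiased without assumption (1) (Pashley et al., 2022). One might hope that bounded inflation also survives in this case. It does not.

Let $\mathcal H$ consist of the configurations with $L=2$ and $\pi_{ib}=1/2$ in which each of the four potential outcomes has finite-population variance at most one. Assumption (1) is not imposed. On $\mathcal H$ the situation II estimator has variance $O(1/n)$.

**Theorem 4 (Minimax rate without a constant effect).**

*(a) With the infimum over all estimators,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal H}P\big(|T-\theta_A|\ge n^{-1/4}/16\big)\ge1/3 .$$

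*(b) For each $\alpha>0$ there are a constant $C$ and an estimator $T$ with*

$$\limsup_{n\to\infty}\ \sup_{\mathcal H}P\big(|T-\theta_A|>Cn^{-1/4}\big)\le\alpha .$$

**Remark 5 (The example and the estimator).** In the example proving (a), only a fraction $O(n^{-1/2})$ of the units depart from a common effect. The estimator in (b) trims the *middle* of each arm, discarding about $\sqrt r$ central order statistics, up to a constant, from an arm of size $r$.

## 5 Discussion

Under a constant effect of $A$, the unbounded inflation in (2) belongs to the difference in means. The loss inherent in the design is a constant, and the same estimator attains it whether or not the mechanism for $B$ is known to be balanced. When the effect of $A$ varies, leaving $B$ unrecorded changes the worst-case rate itself.

Our results are asymptotic, with $L$ fixed as $n\to\infty$. The tuning constants in Section 3.1 were chosen to simplify the proofs, and we have not studied small-sample performance. For $\rho(\mathcal A)$, and for $\rho(\mathcal U_L)$ with $L\ge3$, we have variational formulas and bounds but no closed forms. It would also be useful to know how fast $L$ may grow with $n$.

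## References

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85. arXiv:2109.02603.

Barletta, L. and Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* 2.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.

Bickel, P. J. and Collins, J. R. (1983). Minimizing Fisher information over mixtures of distributions. *Sankhyā A* 45.

Bonnaillie-Noël, V. (2012). Harmonic oscillators with Neumann condition on the half-line. *Commun. Pure Appl. Anal.* 11.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37.

Ghosh, A., Deb, N., Karmakar, B. and Sen, B. (2021, revised 2026). Robustness and efficiency of Rosenbaum's rank-based estimator in randomized trials: a design-based perspective. arXiv:2111.15524.

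Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *COLT*. arXiv:2306.16573.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.* 1.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112.

Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* 39.

Pashley, N. E., Hunter, K. B., McKeough, K., Rubin, D. B. and Dasgupta, T. (2022). Causal inference from treatment-control studies having an additional factor with unknown assignment mechanism. arXiv:2202.03533.

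Rao, P. V., Schuster, E. F. and Littell, R. C. (1975). Estimation of shift and center of symmetry based on Kolmogorov–Smirnov statistics. *Ann. Statist.* 3.

Saint-James, D. and de Gennes, P. G. (1963). Onset of superconductivity in decreasing fields. *Phys. Lett.* 7.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.* 1.

Sz.-Nagy, B. (1941). Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* 10.

## Supplementary Material A: Proof of Theorem 2

For a mixture, write $W=\sum_bp_b\operatorname{Var}(G_b)$. The product $I(F)W$ is scale invariant. Hence $\rho^{-2}$ is its infimum over mixtures of the relevant type with finite information, with the constraint $W\le 1$ dropped.

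If $C$ is the set of component means, then $\int\operatorname{dist}(x,C)^2dF\le W$. Conversely, splitting $F$ according to the nearest point of any $C$ gives a mixture with $W\le\int\operatorname{dist}(x,C)^2dF$.

For $u=\sqrt f$ we have $I(F)=4\int(u')^2$. Define

$$\mu(C)=\inf_{\int u^2=1}\int\big\{(u')^2+\operatorname{dist}(x,C)^2u^2\big\}\,dx .$$

The inequality $2\sqrt{ab}\le a+b$, applied to the two terms, becomes an equality after a joint dilation of $u$ and $C$. Therefore

$$1/\rho(\mathcal U_L)=\inf_{|C|\le L}\mu(C). \tag{5}$$

### Part (a)

Translate so that $C=\{-c,c\}$ with $c\ge0$. Applying the definition of $\Theta_0$ on each half-line gives $\mu(C)\ge\Theta_0$.

Conversely, the infimum defining $\Theta_0$ may be restricted to $c\ge0$. Even extensions of nearly optimal functions then show that (5) equals $\Theta_0$. Their densities are even, so splitting at zero gives weights $1/2$. Thus $\mathcal B_2$ has the same constant. ∎

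### Part (b), lower bound

Take $f(x)=\frac34\cos^3x$ on $|x|\le\pi/2$, for which $I(F)=9/2$. This choice is suggested by the quantization formula of Panter and Dite (1951) and the inequalities of Sz.-Nagy (1941), but the verification is direct.

The variable $s=\sin x$ has density $\frac34w(s)^2$, where $w(s)=\sqrt{1-s^2}$. Split its range into $L$ cells of length $2/L$. Concavity of the cosine gives

$$|s_1-s_2|\ge|x_1-x_2|\,\frac{\cos x_1+\cos x_2}2\ge|x_1-x_2|\sqrt{w(s_1)w(s_2)} .$$

With all integrals over one cell, whose midpoint is $s_0$, the contribution of that cell to $W$ is

$$\frac34\,\frac{\iint(x_1-x_2)^2w(s_1)^2w(s_2)^2}{2\int w^2}\le\frac34\,\frac{\iint(s_1-s_2)^2w(s_1)w(s_2)}{2\int w^2}\le\frac34\,\frac{\int w\,\int(s-s_0)^2w}{\int w^2}.$$

Since $w$ is concave, $w(s_0+r)+w(s_0-r)$ is nonincreasing in $r\ge0$. Chebyshev's integral inequality then gives $\int(s-s_0)^2w\le\frac1{12}(2/L)^2\int w$. Also $(\int w)^2\le(2/L)\int w^2$.

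Each cell therefore contributes at most $1/(2L^3)$. Hence $I(F)W\le9/(4L^2)$. ∎

### Part (b), upper bound

Fix $C$ with at most $L$ points and put $\mu=\mu(C)$. By (5), we must show that $1/\mu\le2L/3+\sqrt3/2$. We may assume $\mu<\sqrt3$.

Let $v(x)$ be $x$ minus the nearest point of $C$. Then $v'=1$ except at the midpoints between neighboring centers. There are at most $L-1$ of these, and at each one $v$ jumps from a positive value to its negative.

The potential $v^2$ is continuous and tends to infinity. So $\mu>0$ is attained by a positive $C^2$ function with $u''=(v^2-\mu)u$. Put

$$z=-u'/u,\qquad h=\sqrt{z^2+\mu},\qquad\text{so that}\qquad z'=h^2-v^2 .$$

For large $x$, the function $u$ is convex, positive and square integrable, so $z\ge0$. If $z$ were bounded there, then $z'\to-\infty$, which is impossible. Similarly, $z$ is unbounded below as $x\to-\infty$.

Let $z_0=(\sqrt3-\mu)^{1/2}$. There is thus an interval $[x_0,x_1]$ on which $|z|\le z_0$, with $z(x_0)=-z_0$ and $z(x_1)=z_0$. On this interval $h^{-3}\ge h/3$.

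Let $y$ be $v/h$ truncated to $[-1,1]$, let $\omega=1-y^2$, and define

$$\Lambda=y-\frac{y^3}3-\frac{zh\omega^3}6 .$$

This function is Lipschitz between the midpoints. We claim that almost everywhere on $[x_0,x_1]$,

$$\Lambda'\ge(h^{-3}-h/3)\,z'. \tag{6}$$

Where $|v|\ge h$, we have $\Lambda=\pm2/3$. So $\Lambda'=0$ almost everywhere on that set, while $z'\le0$, and (6) holds.

Where $|v|<h$, we have $z'=h^2\omega>0$, $h'=zz'/h$ and $y'=1/h-yzz'/h^2$. Hence

$$\Big(y-\frac{y^3}3\Big)'=\frac{z'}{h^3}-yz\omega^2,$$

$$\Big(-\frac{zh\omega^3}6\Big)'=yz\omega^2-z'\Big\{\Big(h+\frac{z^2}h\Big)\frac{\omega^3}6+\frac{z^2}h(1-\omega)\omega^2\Big\}.$$

The terms $yz\omega^2$ cancel. Since $z^2\le h^2$, the expression in braces is at most $h(\omega^2-2\omega^3/3)\le h/3$. This proves (6).

At each midpoint $y$ changes sign and $\omega$ is unchanged, so $\Lambda$ falls by at most $4/3$. The signs of $z$ at the endpoints give $\Lambda(x_0)\ge-2/3$ and $\Lambda(x_1)\le2/3$. Integrating (6), with $h$ now regarded as a function of $z$, yields

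$$2\int_0^{z_0}(h^{-3}-h/3)\,dz\le\frac43+\frac43(L-1)=\frac{4L}3 .$$

Finally, $\int_0^\infty h^{-3}dz=1/\mu$. Therefore

$$\frac1\mu\le\frac{2L}3+\int_0^\infty\min(h^{-3},h/3)\,dz\le\frac{2L}3+\int_0^\infty\min(z^{-3},3^{-3/4})\,dz=\frac{2L}3+\frac{\sqrt3}2 .\qquad∎$$

### Part (c)

An equal-weight decomposition couples $F$ with the uniform distribution on the $L$ component means, at squared cost $W$. The monotone coupling costs no more. So for given $F$, the smallest $W$ is obtained by cutting the line into $L$ consecutive cells of mass $1/L$. We show that, for these cells, $\inf I(F)W\sim(\log L)^2/(12L^2)$.

*Lower bound on $I(F)W$.* Scale so that $I(F)=1$. For every set $E$, the Cauchy–Schwarz inequality gives

$$\Big(\int_E|f'|\Big)^2\le F(E)\int_E\frac{(f')^2}f. \tag{7}$$

In particular $f'$ is integrable, so $f$ vanishes at infinity and has a mode $x^*$, say in cell $j^*$. For $j\le j^*$, let $M_j$ be the maximum of $f$ over cells $1,\dots,j$. For $j\ge j^*$, let it be the maximum over cells $j,\dots,L$.

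For $j<j^*$, the increment $M_{j+1}-M_j$ is at most the integral of $|f'|$ over the part of cell $j+1$ to the left of $x^*$. The symmetric statement holds on the right. These sets do not overlap and each has mass at most $1/L$. Applying (7) to them and to the two end cells gives

$$\sum_{j<L}(M_{j+1}-M_j)^2\le1/L,\qquad M_1,M_L\le L^{-1/2}.$$

Put $R=L^{-1}\sum_jM_j^{-2}$, so that $M_{j^*}\ge R^{-1/2}$. A density bounded by $LM_j$ has variance at least $1/(12L^2M_j^2)$. Hence $W\ge R/(12L^2)$.

Using $|\log a-\log b|\le|a-b|/\sqrt{ab}$ and Cauchy–Schwarz,

$$\log\frac LR\le\sum_{j<L}|\log M_{j+1}-\log M_j|\le\Big(\frac1L\sum_{j<L}\frac1{M_jM_{j+1}}\Big)^{1/2}\le\sqrt R .$$

Thus $\sqrt R+\log R\ge\log L$, which implies $R\ge(1-o(1))(\log L)^2$.

*Upper bound on $I(F)W$.* Let $q(s)=\min(\sqrt L\,s,\sqrt s)$ on $(0,1/2]$, extended by $q(1-s)=q(s)$. Define $F$ by $F^{-1}(s)=\int_{1/2}^sdr/q(r)$. Then $f(F^{-1}(s))=q(s)$, and

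$$I(F)=\int_0^1(q')^2=\tfrac12\log L+O(1).$$

On the first cell, $F^{-1}(s)=L^{-1/2}\log s$ plus a constant, so that cell contributes $L^{-2}$ to $W$. On cell $j$ with $2\le j\le(L+1)/2$, the function $F^{-1}$ has Lipschitz constant at most $\sqrt{L/(j-1)}$. That cell contributes at most $1/\{12L^2(j-1)\}$. By symmetry,

$$W\le\frac{2\log L+O(1)}{12L^2}.$$

Multiplying the last two displays completes the proof. ∎

### Part (d)

After centering, $F$ is the law of $X=\epsilon+cU$, where $E\epsilon=0$, $E\epsilon^2\le1$, and $U$ is an independent fair sign. Suppose $I(F)<\infty$. If $c=0$, then $I(F)\ge1$ by the Cramér–Rao inequality.

For $c>0$, let $\tau$ be the triangular wave with $\tau(x)=x$ on $[-c,c]$ and $\tau(x+2c)=-\tau(x)$. Put $g(x)=x-\tau(x)$. Averaging over $U$ gives $E\tau'(X)=0$. Moreover,

$$g(X)=\epsilon+U\{\tau(c)-\tau(c+\epsilon)\}.$$

Since $\tau$ is 1-Lipschitz, $Eg(X)^2\le2$. Integration by parts and Cauchy–Schwarz give $1=Eg'(X)=-\int gf'\le\sqrt{2I(F)}$. Hence $\rho(\mathcal A)^2\le2$.

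For the other direction, let $\epsilon$ be standard normal, with density $\phi$. Then $f(x)=\phi(x)e^{-c^2/2}\cosh(cx)$, so

$$I(F)=-\int(\log f)''f=1-c^2e^{-c^2/2}\,E\operatorname{sech}(c\epsilon).$$

By Cauchy–Schwarz,

$$E\operatorname{sech}(c\epsilon)\ge\frac{(Ee^{-\epsilon^2/2})^2}{E\{e^{-\epsilon^2}\cosh(c\epsilon)\}}=\frac{\sqrt3}2e^{-c^2/6}.$$

At $c^2=3/2$ this gives $I(F)\le1-3\sqrt3/(4e)<0.523<1/1.91$. ∎

## Supplementary Material B: Proof of Theorem 3

We use two standard facts.

First, let $\widehat G$ be the empirical distribution function of $r$ independent observations, or of a simple random sample of size $r$. Hoeffding's (1963) inequality, applied on a grid of quantiles with spacing $\eta/2$, gives

$$P\big(\|\widehat G-E\widehat G\|>\eta\big)\le C\eta^{-1}e^{-r\eta^2/2},\qquad0<\eta<1, \tag{8}$$

with an absolute constant $C$.

Second, consider a difference in means of fixed numbers under complete randomization. After standardization it is asymptotically normal if the largest squared deviation from the population mean, divided by the population variance and by the smaller arm size, tends to zero (Li and Ding, 2017, Theorem 1).

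### Part (a)

Condition on the $B_i$ and put $x_i=y_{iB_i}$. By equivariance we may take $\theta_A=0$. Throughout, $n$ exceeds a threshold depending only on $t$, and constants may depend on $t$.

The pilot is a simple random sample of all $N$ units. Let $\widehat F_0$ be its empirical distribution function, and let $F$ be that of the other $N-m$ values $x_i$. By (8), with probability tending to one uniformly,

$$\|\widehat F_0-F\|\le2n^{-1/5}.$$

Condition on such a pilot. This fixes $F$, $\psi$ and $s=\widehat s$, and the remaining units are completely randomized. By (8) again, the event $\|\widehat F_\pm-F\|\le\lambda$ has conditional probability tending to one uniformly. The deterministic bounds below hold on this event.

*The preliminary interval.* Let $Q(r)=\sup_x\{F(x+r)-F(x)\}$. The triangle inequality gives

$$0\in\mathcal I,\qquad Q(|u|)\le4\lambda\quad\text{for all }u\in\mathcal I. \tag{9}$$

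Each $[\xi_{j-1},\xi_j]$ has pilot mass at least $1/k$, and so has $F$-mass at least $1/(2k)$. For $r>0$, covering it by intervals of length $r$ bounds that mass by $(1+\Delta_j/r)Q(r)$. Since $k\lambda\to0$,

$$Q(r)\le4\lambda\quad\Longrightarrow\quad r\le16k\lambda\min_j\Delta_j. \tag{10}$$

If some $\Delta_j=0$, then $\mathcal I=\{0\}$ and $\widehat\theta=0$. Otherwise $s>0$. If $Q(t\nu s)>4\lambda$, then (9) gives $|\widehat\theta|\le t\nu s$. It remains to treat the case

$$Q(t\nu s)\le4\lambda. \tag{11}$$

Which case holds is determined by the pilot.

*Linearization.* Put $\beta_j=(a_j-a_{j-1})/\Delta_j$. From (3),

$$|a_j-a_{j-1}|\le\sqrt k\,s,\qquad\|\psi\|\le2\sqrt k\,s .$$

Some $\beta_j$ is at least one, so $\min_j\Delta_j\le\sqrt k\,s$. Then (9) and (10) give $|\widetilde\theta|\le16k^{5/2}\nu s$. In the other direction, (10) and (11) give $\Delta_j\ge ts/(16k^2)$ for every $j$. Hence $\max_j|\beta_j|=O(k^{5/2})$.

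By (11), every atom of $F$ has mass at most $4\lambda$. Since $\widehat F_0(\xi_j-)\le j/k\le\widehat F_0(\xi_j)$,

$$F(\xi_j)=j/k+O(n^{-1/5}). \tag{12}$$

By (9), the same expansion holds for $\widehat F_+(\xi_j+u)$, uniformly over $|u|\le|\widetilde\theta|$. For these $u$, the constraint in (3) gives

$$\int\psi'(x-u)\,d\widehat F_+(x)=\sum_j\beta_j\big\{1/k+O(n^{-1/5})\big\}=1+O(k^{7/2}n^{-1/5}),$$

where $\psi'$ is the left derivative. Integrating in $u$ from $0$ to $\widetilde\theta$ shows that (4) equals

$$D+O(k^6n^{-1/5})\,\nu s,\qquad D=\int\psi\,d(\widehat F_+-\widehat F_-).$$

Because $0\in\mathcal I$, the projection in Step 3 cannot increase the absolute value. Thus $|\widehat\theta|\le|D|+o(\nu s)$.

*Normal approximation.* Given the pilot, $D$ is a difference in means. It has mean zero and variance $(1+o(1))\nu^2\operatorname{Var}_F\psi$.

Extend the first and last knot intervals to infinity. On the $j$th interval,

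$$\psi^2\le(|a_j|+|a_j-a_{j-1}|)^2\le(1+k^{-1/2})\big\{a_j^2+\sqrt k\,(a_j-a_{j-1})^2\big\}.$$

Together with (12), this gives $\operatorname{Var}_F\psi\le(1+o(1))s^2$.

Take any sequence of configurations and pilots in case (11). Pass to a subsequence on which $\operatorname{Var}_F\psi/s^2\to\gamma\in[0,1]$. If $\gamma=0$, then $D/(\nu s)\to0$ in probability. If $\gamma>0$, the ratio in the central limit condition is $O(k/n)$, so $D/(\nu s)$ converges in law to $N(0,\gamma)$.

In both cases the limiting probability of $|\widehat\theta|>t\nu s$ is at most $2\Phi(-t)$. The sequence was arbitrary, so the bound is uniform. ∎

### Part (b)

Write $\rho=\rho(\mathcal M)$, which is finite by Theorem 2. We construct a competitor in (3) whose bounds do not depend on the distances between the level means.

Let $F^*$ put mass $\pi_{ib}/N$ at each $y_{ib}$. Then $F^*\in\mathcal F(\mathcal M)$. Applying (8) to the assignment of $B$ and then to the pilot shows that $\|\widehat F_0-F^*\|\to0$ in probability, uniformly over $\mathcal M$.

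*Smoothing.* Fix $\delta\in(0,1)$ and let $Z$ be standard logistic. Its variance is less than 4, and its density $\kappa$ satisfies $|\kappa'|,|\kappa''|\le\kappa$.

Let $f$ be the density of the convolution of $F^*$ with the law of $\delta Z$, and let $I_\delta$ be its Fisher information. After rescaling by $(1+4\delta^2)^{-1/2}$, this convolution belongs to $\mathcal F(\mathcal M)$. Also $|f'/f|\le1/\delta$. Therefore

$$\rho^{-2}(1+4\delta^2)^{-1}\le I_\delta\le\delta^{-2}.$$

Define $g(x)=-E(f'/f)(x+\delta Z)$. Differentiating the logistic kernel gives $\|g^{(j)}\|\le\delta^{-j-1}$ for $j=0,1,2$. Fubini's theorem and Jensen's inequality give

$$\int g'\,dF^*=I_\delta,\qquad\int g^2\,dF^*\le I_\delta .$$

*Truncation.* Choose a smooth $\chi$ with values in $[0,1]$, equal to one within distance $R$ of the set of level means and zero beyond distance $R+2$. Its first two derivatives can be bounded by an absolute constant.

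Since $S_w\le1$, the set where $\chi\ne1$ has $F^*$-mass at most $R^{-2}$. For $R$ large, depending only on $\delta$ and $\rho$, the function $\varphi=\chi g$ therefore satisfies

$$\int\varphi'\,dF^*\ge(1-\delta)I_\delta,\qquad\int\varphi^2\,dF^*\le I_\delta .$$

Its support has length at most $2L(R+2)$. So $\varphi$, $\varphi'$ and $\varphi^2$ have total variation at most some $M$ depending only on $L$, $\delta$ and $\rho$.

*Interpolation.* We may assume that all $\Delta_j>0$, since otherwise $\widehat s=0$. For any points $\eta_j\in[\xi_{j-1},\xi_j]$, the empirical distribution function of $\eta_1,\dots,\eta_k$ is within $1/k$ of $\widehat F_0$. Integration by parts shows that averages of $\varphi'$ or $\varphi^2$ over such points differ from their $F^*$-integrals by at most

$$M\big(1/k+\|\widehat F_0-F^*\|\big)=o_P(1).$$

Take $a_j=\varphi(\xi_j)$. Using the mean value theorem for the second inequality,

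$$V(a)\le I_\delta+\frac{M^2}{\sqrt k}+o_P(1),\qquad\frac1k\sum_j\frac{a_j-a_{j-1}}{\Delta_j}\ge(1-\delta)I_\delta-o_P(1).$$

Rescaling $a$ to satisfy the constraint in (3) gives

$$\widehat s^{\,2}\le\frac{\rho^2(1+4\delta^2)}{(1-\delta)^2}+o_P(1)$$

uniformly over $\mathcal M$. Let $\delta\downarrow0$. ∎

## Supplementary Material C: Proof of Theorem 1

*Upper bound.* We have

$$P\big(|\widehat\theta-\theta_A|>t\nu\big)\le P\Big(|\widehat\theta-\theta_A|>\frac{t}{\rho+\varepsilon}\,\nu\widehat s\Big)+P(\widehat s>\rho+\varepsilon).$$

Apply Theorem 3 and let $\varepsilon\downarrow0$.

*Lower bound.* Take $F=\sum_bp_bG_b\in\mathcal F(\mathcal M)$ with $I(F)<\infty$ and $\sum_bp_b\operatorname{Var}(G_b)<1$. By slightly shrinking a near minimizer, we can make $I(F)$ arbitrarily close to $\rho^{-2}$.

For $h\in\mathbb R$, put $d_\pm=\pm h/(\nu N_\pm)$, so that $d_+-d_-=h\nu$. Draw independent vectors $(X_{i1},\dots,X_{iL})$ with marginals $G_1,\dots,G_L$. For the class $\mathcal A$, make their coordinates translates of a single draw. Set

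$$Y_i(\pm1_A,b)=X_{ib}+d_\pm,\qquad\pi_{ib}=p_b .$$

Then $\theta_A=h\nu$. By the law of large numbers, this random configuration lies in $\mathcal M$ with probability tending to one, and that probability does not depend on $h$. So the maximal error probability over $\mathcal M$ is at least the error probability averaged over the draw, less an $o(1)$ term free of $h$.

After averaging, and given the assignment of $A$, the data are independent samples from $F(\cdot-d_+)$ and $F(\cdot-d_-)$. A location family with finite information is differentiable in quadratic mean. These experiments are therefore locally asymptotically normal in $h$, with information

$$I(F)\Big(\frac1{\nu^2N_+}+\frac1{\nu^2N_-}\Big)=I(F).$$

The local asymptotic minimax theorem (Hájek, 1972) states that in such experiments every sequence of estimators $T/\nu$ of $h$ satisfies

$$\liminf_{n\to\infty}\ \sup_hP_h\big(|T/\nu-h|>t\big)\ge2\Phi\big(-t\sqrt{I(F)}\big).$$

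Letting $I(F)\to\rho^{-2}$ proves the lower bound. The construction uses probabilities free of $i$.

For the strictly additive subclass of $\mathcal U_L$, let $c_b$ be the mean of $G_b$. Draw independent pairs $(b_i,X_i)$ with $P(b_i=b)=p_b$ and $X_i\sim G_{b_i}$. Set

$$Y_i(\pm1_A,b)=X_i-c_{b_i}+c_b+d_\pm,\qquad\pi_{ib}=\mathbf 1\{b=b_i\}.$$

These outcomes are strictly additive, and $S_w\le1$ with probability tending to one. The observed data have the same law as before, so the same bound follows. ∎

## Supplementary Material D: Proof of Theorem 4

### Part (a)

By symmetry, assume $N_+=n$. Put $c=n^{1/4}$ and $\delta=1/(2\sqrt n)$.

In the first configuration, $Y_i(\pm1_A,1)=0$ and $Y_i(\pm1_A,2)=c$, so $\theta_A=0$. In the second, change $Y_i(+1_A,1)$ to $c\zeta_i$, where the $\zeta_i$ are independent Bernoulli$(\delta)$ variables.

Since $N\delta\to\infty$, the average $\bar\zeta$ lies in $[\delta/2,3\delta/2]$ with probability tending to one. On that event the changed outcome has variance at most $\frac34N/(N-1)\le1$, and

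$$\theta_A=c\bar\zeta/2\ge n^{-1/4}/8 .$$

The controls have the same law in the two cases. The treated outcomes are $c$ times independent Bernoulli variables, with parameter $1/2$ in the first case and $(1+\delta)/2$ in the second. The chi-squared divergence is $(1+\delta^2)^n-1\le e^{1/4}-1$. So the total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<0.27$.

The test that chooses the second case when $T\ge n^{-1/4}/16$ therefore has error probabilities summing to more than $0.73$. One of them exceeds $1/3$, which proves the claim. ∎

### Part (b)

Consider an arm of size $r\ge n$. Write its outcomes as $c_{B_i}+e_i$, where $c_1,c_2$ are the two population means at that level of $A$. The variance bounds and the two assignment mechanisms give

$$E\sum e_i^2\le r,\qquad E\Big(\sum e_i\Big)^2\le2r .$$

Fix $\gamma>0$, and put $d=\lceil\gamma\sqrt r\rceil$ and $p=\lfloor r/2\rfloor-d$. Estimate $(c_1+c_2)/2$ by the average of the $p$ smallest and $p$ largest outcomes. By Chebyshev's inequality, both levels of $B$ occur at least $p$ times with probability at least $1-1/(4\gamma^2)$.

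Let $e^*$ be the sorted vector of outcomes minus the sorted vector $(c_{B_i})$. It has the same sum as $e$. By the rearrangement inequality, its Euclidean norm is no larger.

On the event above, the first $p$ entries of the sorted vector $(c_{B_i})$ equal $\min(c_1,c_2)$, and the last $p$ equal $\max(c_1,c_2)$. The estimation error is then the average of the retained entries of $e^*$. At most $2d+1$ entries are discarded, so the error has absolute value at most

$$\frac1{2p}\Big\{\Big|\sum e_i\Big|+\sqrt{2d+1}\,\Big(\sum e_i^2\Big)^{1/2}\Big\}=O_P(r^{-1/4}),$$

uniformly over $\mathcal H$.

Let $T$ be the difference between the estimates from the two arms. Choosing first $\gamma$ and then $C$ large enough in terms of $\alpha$ gives the result. ∎
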